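\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Roots}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sgn}{sgn}

\title{Delay-uniform consensus estimates for a class of\\ Hegselmann--Krause models with resonant delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Hegselmann--Krause model with non-universal interaction and constant pair-dependent delays of maximal size $\tau$. Under a common influencer assumption, the estimate of Cicolani, Ouahab and Pignotti guarantees approximate consensus after a time exponential in $\tau$. We prove that a time linear in $\tau$ is enough if the network is also strongly connected and the positive influence functions are Lipschitz and constant on the diagonal, as Lipschitz functions of the distance are. More precisely, the diameter is at most $CD_0(1+t/\theta)^{-1/2}e^{-ct/\theta^3}$, where $\theta=1+\tau$, $D_0$ is the diameter of the initial data, and the constants depend on the number of agents but not on the delays. A three-agent example attains this profile. For the same influence functions, we characterize the networks whose consensus time grows linearly when the delays are dilated. The condition is a resonance between link delays and round-trip times. Counterexamples show that the restriction on the influence functions cannot be dropped.
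\end{abstract}

\section{Introduction}

In the Hegselmann--Krause model \cite{HK}, each member of a population moves its opinion towards the opinions that it receives. When these arrive with a delay, one asks whether the population still agrees in the end, and how long this takes.

The first question is well understood. Linear systems are treated in \cite{Atay,Moreau,PC}. For the nonlinear model, the smallness condition on the delay required in \cite{CPP} was removed in \cite{H,CP}. Non-universal interactions were studied by Cicolani, Ouahab and Pignotti \cite{COP} under a common influencer assumption; see also \cite{ChoiCP} for populations with leaders. Cicolani, Continelli and Pignotti proved consensus on strongly connected digraphs \cite{CCP1} and on rooted digraphs \cite{CCP2}, allowing variable delays and communication failures. On the second question these results say much less, since the contraction obtained in \cite{CP,COP,CCP1,CCP2} is exponentially small in the delay. Polynomial dependence on the delay has been investigated for linear discrete-time protocols \cite{TR}.

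Here we show that, for the usual influence functions, a common influencer on a strongly connected network produces agreement within a \emph{bounded number of delay periods}, however long the delays are. We also identify the exact condition behind this effect.

We keep the model of \cite{COP}. The opinions $x_1,\dots,x_N\in\R^d$ of $N\ge3$ agents obey
\begin{equation}\label{model}
\frac{d}{dt}x_i(t)=\frac1{N-1}\sum_{j\ne i}\chi_{ij}a_{ij}(t)\big(x_j(t-\tau_{ij})-x_i(t)\big),
\qquad a_{ij}(t):=\psi_{ij}\big(x_i(t),x_j(t-\tau_{ij})\big),
\end{equation}
for $t>0$. The delays $\tau_{ij}$, $i\neq j$, are positive constants, and the functions $\psi_{ij}$ are continuous, positive and bounded by $K$. We have $\chi_{ij}=1$ if $i$ listens to $j$, and $\chi_{ij}=0$ otherwise; $\chi_{ii}=0$. Put
$$\tau:=\max_{i\ne j}\tau_{ij},\qquad \theta:=1+\tau .$$
The initial data are continuous on $[-\tau,0]$, with values in a fixed ball $B=\{|x|\le M_0\}$, $M_0>0$. We denote by $\psi_0>0$ the minimum of all the $\psi_{ij}$ on $B\times B$. Let
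$$d(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad
D(t):=\max_{i,j}\max_{s,s'\in[t-\tau,t]}|x_i(s)-x_j(s')|,\qquad D_0:=D(0).$$

\begin{Definition}
For $\eps>0$, the \emph{consensus time} $T_\eps\in[0,\infty]$ is the infimum of the $T\ge0$ such that every solution with data in $B$ satisfies $d(t)\le\eps D_0$ for all $t\ge T$.
\end{Definition}

The common influencer assumption reads as follows.

\medskip
\noindent\textbf{(CI)} Any two agents $i\neq j$ admit an agent $k$ with $\chi_{ik}=\chi_{jk}=1$ and $\tau_{ik}=\tau_{jk}$.
\medskip

\noindent Under \textbf{(CI)}, Theorem 3.1 of \cite{COP} and its proof give
\begin{equation}\label{old}
d(t)\le D_0e^{-\gamma(t-2\tau)},\qquad
\gamma=-\frac1{3\tau}\ln\Big(1-\frac{\psi_0\,e^{-K\tau}(1-e^{-K\tau})}{K(N-1)}\Big).
\end{equation}
For large $\tau$ and fixed $\eps$, this yields $T_\eps=O(\tau e^{K\tau})$.

To state our assumptions, call $(i,j)$ a \emph{link} if $\chi_{ij}=1$. A \emph{path} from $i_0$ to $i_l$ is a sequence of links $(i_0,i_1),\dots,(i_{l-1},i_l)$, $l\ge0$, with repetitions allowed. Its \emph{delay} is the sum of the delays of its links, and it is \emph{closed} if $i_l=i_0$. An agent is a \emph{root} if every agent has a path to it. The set $\Roots$ of roots is strongly connected, and no link leaves it. The network is \emph{rooted} if $\Roots\neq\emptyset$. Our \emph{Resonant Delays} assumption is the following.

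\medskip
\noindent\textbf{(RD)} The network is rooted. Moreover, either $\Roots$ is a single agent, or there is $m_0\in\N$ such that the delay of every link is the difference of the delays of two closed paths in $\Roots$, each with at most $m_0$ links.
\medskip

\noindent In the case of a single root we set $m_0=1$. On a strongly connected network, \textbf{(CI)} implies \textbf{(RD)} (Lemma \ref{graph}). The converse is false, as an undirected ring of five agents with equal delays shows.

Every family of influence functions satisfies
\begin{equation}\label{Lk}
|\psi_{ij}(x,y)-w_{ij}|\le L|x-y|+\kappa,\qquad x,y\in B,
\end{equation}
for suitable constants $L,\kappa\ge0$ and $w_{ij}\in[\psi_0,K]$. Our sharp results concern the following case.

\medskip
\noindent\textbf{(L)} Inequality \eqref{Lk} holds with $\kappa=0$.
\medskip

\noindent This covers all Lipschitz functions that are constant on the diagonal. In particular, it covers $\psi_{ij}(x,y)=\tilde\psi_{ij}(|x-y|)$ with $\tilde\psi_{ij}$ Lipschitz, such as the Cucker--Smale weights and the functions used in the simulations of \cite{COP}. No symmetry, monotonicity or smallness is required.

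Under \textbf{(RD)} and \textbf{(L)} we prove (Theorem \ref{main})
\begin{equation}\label{new}
d(t)\le \frac{C D_0}{\sqrt{1+t/\theta}}\;e^{-ct/\theta^3},\qquad t\ge0,
\end{equation}
with $C,c>0$ depending only on $N,\psi_0,K,LM_0$ and $m_0$. Hence $T_\eps\le C^2\theta/\eps^2$. The result is optimal in three respects.
\begin{itemize}
\item Under \textbf{(L)}, all the times $T_\eps$ grow at most linearly under dilation of the delays \emph{if and only if} \textbf{(RD)} holds (Theorem \ref{iff}).
\item Up to the values of $C$ and $c$, the right-hand side of \eqref{new} is attained, for all large $\tau$ and all $t$, in a system satisfying \textbf{(CI)} (Proposition \ref{sharp}).
\item Without \textbf{(L)} the linear bound can fail, even for smooth influence functions and universal interaction (Proposition \ref{fronts}).
\end{itemize}
For arbitrary influence functions, \textbf{(RD)} still gives the algebraic bound up to an error $C\kappa D_0$. As a by-product, we obtain exponential decay at rate $c/\theta^3$ on every rooted network, hence under the exact hypotheses of \cite{COP}, with a prefactor that may depend on the delays when \textbf{(L)} fails (Corollary \ref{rooted}). We do not optimize the dependence of the constants on $N$. Thus the gain over \eqref{old} concerns large delays at fixed $N$.

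The proof reads \eqref{model} as the mean value property of a Markov chain running backward in time; see \cite{Atay} for the duality between consensus and Markov processes. We compare this chain with one having constant weights. For the latter we adapt a variance inequality for symmetric functions, used by Dembo, Kagan and Shepp \cite{DKS}. The nonlinearity is absorbed by Widman's hole-filling device \cite{W}, followed by a gradient estimate for small oscillations. This scheme is modeled on the regularity theory of systems with quadratic gradient growth (see \cite{Picard} for a martingale approach). Condition \textbf{(RD)} is a counterpart of the greatest common divisor rule for zero-lag synchronization of chaotic networks \cite{Kanter,JM}. The time scale $\tau^3$ is familiar from the spatio-temporal description of equations with a long delay \cite{GP}.

Section \ref{Prel} introduces the chain and proves the basic estimates. Section \ref{Main} contains the consensus theorem. In Section \ref{Nonres} we show that \textbf{(RD)} is necessary for a linear consensus time, and we discuss populations with leaders. The examples are collected in Section \ref{Ex}.

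\section{Preliminaries}\label{Prel}

We begin with two facts about the network.

\begin{Lemma}\label{graph}
A network that is not rooted contains two disjoint nonempty sets of agents that no link leaves. Assumption {\bf (CI)} implies that the network is rooted. Together with strong connectivity, it implies {\bf (RD)} with $m_0=N+1$.
\end{Lemma}
\begin{proof}
Every agent has a path to a strongly connected component that no link leaves. If this component is unique, it consists of roots. Otherwise there are two of them, and agents chosen in different ones have no common influencer.

Assume now \textbf{(CI)} and strong connectivity. Let $(i,j)$ be a link, $k$ a common influencer of $i$ and $j$, and $\pi$ a shortest path from $k$ to $i$. The delays of the closed paths $(i,j),(j,k),\pi$ and $(i,k),\pi$ differ by $\tau_{ij}+\tau_{jk}-\tau_{ik}=\tau_{ij}$.
\end{proof}

\begin{Remark}\label{tour}
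Given a root $r$, there is a closed path starting at $r$, with at most $N^2$ links, that visits all the roots. Any closed paths in $\Roots$ can be inserted into it. Hence the differences of delays of closed paths in $\Roots$ form an additive group. Moreover, the two paths in {\bf (RD)} can be taken to start at $r$, with at most $m_0+N^2$ links each.
\end{Remark}

Fix a solution of \eqref{model} with data in $B$. Set $\Lambda:=2K$, $\tau_{ii}:=0$, $\Delta_{ij}(t):=x_j(t-\tau_{ij})-x_i(t)$, and
$$p_{ij}(t):=\frac{\chi_{ij}a_{ij}(t)}{\Lambda(N-1)}\quad(j\ne i),\qquad p_{ii}(t):=1-\sum_{j\ne i}p_{ij}(t)\ge\frac12 .$$
Then $x_i'+\Lambda x_i=\Lambda\sum_jp_{ij}(t)x_j(t-\tau_{ij})$. Therefore, for $t\ge T\ge0$,
\begin{equation}\label{voc}
x_i(t)=e^{-\Lambda(t-T)}x_i(T)+\int_0^{t-T}\Lambda e^{-\Lambda h}\sum_{j=1}^Np_{ij}(t-h)\,x_j(t-h-\tau_{ij})\,dh .
\end{equation}
The next lemma is standard (cf.\ \cite[Lemma 2.1]{COP}).

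\begin{Lemma}\label{hull}
For $T\ge0$ and $t\ge T-\tau$, every $x_i(t)$ lies in the convex hull of the opinions on $[T-\tau,T]$. In particular, $D$ is nonincreasing, $x_i(t)\in B$, and $\psi_0\le a_{ij}(t)\le K$.
\end{Lemma}
\begin{proof}
For $t\geq T$, let $\rho$ be the largest distance from the hull of an opinion on $[T-\tau,t]$. The distance from a convex set is a convex function, so \eqref{voc} gives $\rho\le(1-e^{-\Lambda(t-T)})\rho$. Thus $\rho=0$.
\end{proof}

\subsection{The backward chain}

For $z=(i,t)$ we write $x(z):=x_i(t)$, and we call $i$ the \emph{label} of $z$. If $t\ge1$, let $P_z$ be the law of the following random step:
\begin{itemize}
\item with probability $e^{-\Lambda}$, move to $(i,t-1)$;
\item with probability $\Lambda e^{-\Lambda h}p_{ij}(t-h)\,dh$, for $0<h<1$ and $1\le j\le N$, move to $(j,t-h-\tau_{ij})$.
\end{itemize}
We write $Pf(z):=\int f\,dP_z$. The corresponding Markov chain started at $z$ is $Z_l=(I_l,t_l)$, with expectation $\E_z$. Formula \eqref{voc} with $T=t-1$ says that $Px=x$, so $x(Z_l)$ is a martingale.

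We say that $(i,t)$ has \emph{level} at least $n$ if $t\ge n\theta$. A step lowers the time by at most $\theta$. So from a point of level at least $n$ the chain can make $n$ steps, and $Z_l$ has level at least $n-l$. Put
$$p_*:=\frac{\psi_0}{2K(N-1)},\qquad p:=(1-e^{-\Lambda})p_* .$$
Then $p_{ij}(t)\ge p_*$ if $(i,j)$ is a link or $j=i$. In particular, each link out of the current label is used with probability at least $p$.

In the rest of this section the network is rooted and $D_0>0$. We assume that, for all links,
\begin{equation}\label{along}
|a_{ij}(t)-w_{ij}|\le L|\Delta_{ij}(t)|+\kappa,\qquad t\ge0,
\end{equation}
with $w_{ij}\in[\psi_0,K]$. This follows from \eqref{Lk}. \emph{Unless otherwise stated, the constants in this section and the next depend only on $N,\psi_0,K$ and $LM_0$.} They do not depend on $\kappa$ or on the delays.

Let $q_{ij}$, $Q_z$ and $Q$ be defined like $p_{ij}$, $P_z$ and $P$, with $w_{ij}$ in place of $a_{ij}$. This \emph{frozen} chain is defined for all real times; functions are extended by zero where needed. For a random vector $X$, let $\Var X:=\E|X-\E X|^2$.

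\begin{Definition}
We set $u:=x/D_0$ and
$$\sd[f](z):=\big(\Var_{P_z}f\big)^{1/2},\qquad \Gamma(z):=\sd[u](z)^2=\E_z|u(Z_1)-u(z)|^2 .$$
\end{Definition}
The range of $u$ has diameter $1$, and martingale increments are orthogonal. So, if $z$ has level at least $k$,
\begin{equation}\label{V}
V_k(z):=\E_z|u(Z_k)-u(z)|^2=\sum_{l=0}^{k-1}\E_z\Gamma(Z_l)\le1 .
\end{equation}
The point of \eqref{along} is that the same quantity $\Gamma$ controls the distance between the two chains.

\begin{Lemma}\label{compare}
There is a constant $\beta\ge1$ such that, for $z=(i,t)$ with $t\ge1$,
\begin{equation}\label{chi}
\max\Big\{\int\Big(\frac{dP_z}{dQ_z}-1\Big)^2dQ_z,\ \int\Big(\frac{dQ_z}{dP_z}-1\Big)^2dP_z\Big\}\le\beta^2\big(\Gamma(z)+\kappa^2\big).
\end{equation}
Consequently, every bounded Borel function $f$ satisfies
\begin{equation}\label{PQ}
|(P-Q)f(z)|\le\beta\big(\Gamma(z)+\kappa^2\big)^{1/2}\sd[f](z).
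\end{equation}
\end{Lemma}
\begin{proof}
Both integrals are at most $p_*^{-1}\int_0^1\Lambda e^{-\Lambda h}\sum_j(p_{ij}(t-h)-q_{ij})^2dh$. By \eqref{along}, and since $p_{ii}-q_{ii}=-\sum_{j\ne i}(p_{ij}-q_{ij})$, the sum is at most $C\big(L^2\sum_j\chi_{ij}|\Delta_{ij}(t-h)|^2+\kappa^2\big)$. For a link $(i,j)$,
\begin{align*}
|\Delta_{ij}(t-h)|^2&\le2|x_j(t-h-\tau_{ij})-x_i(t)|^2+2|x_i(t-h)-x_i(t)|^2\\
&\le\frac2{p_*}\sum_{l=1}^Np_{il}(t-h)|x_l(t-h-\tau_{il})-x_i(t)|^2 .
\end{align*}
The integral of the last sum against $\Lambda e^{-\Lambda h}dh$ is at most $D_0^2\Gamma(z)$. Since $D_0\le2M_0$, we get \eqref{chi}. Finally,
$$(P-Q)f(z)=\int\big(f-Pf(z)\big)\Big(1-\frac{dQ_z}{dP_z}\Big)dP_z,$$
and \eqref{PQ} follows from the Cauchy--Schwarz inequality.
\end{proof}

Next we show that the frozen chain forgets its first step at a speed that does not depend on the delays.

\begin{Lemma}\label{smooth}
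There is a constant $A\ge1$ such that
\begin{equation}\label{S}
\sd[Q^{k-1}f](z)^2\le\frac Ak\,Q^k\big(|f-v|^2\big)(z)
\end{equation}
for all $z=(i,t)$ with $i\in\Roots$ and $t\ge1$, all $k\ge1$, $v\in\R^d$, and all bounded Borel $f$ with values in $\R^d$.
\end{Lemma}
\begin{proof}
We may take $v=0$. In this proof, probabilities and expectations refer to the frozen chain started at $z$. Put $X:=f(Z_k)$. Since $P_z\le Q_z/p_*$, it is enough to show that
\begin{equation}\label{goal}
\Var\E[X\mid Z_1]\le\frac Ck\,\E|X|^2 .
\end{equation}
Record each step by its new label and its duration. The law of this pair depends only on the current label. Cut the sequence of steps after every step that ends at label $i$. By the strong Markov property, the resulting blocks $\xi_1,\xi_2,\dots$ are independent and identically distributed. Let $n_l$ be the number of steps in $\xi_l$. From any label in $\Roots$, the label $i$ is reached within $N$ steps with probability at least $p^N$. Hence $\E[n_1^2\mid Z_1]\le b^2$ for a constant $b\ge1$.

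If $k<2b$, then \eqref{goal} holds with $C=2b$. Otherwise let $m:=\lfloor k/(2b)\rfloor\ge k/(4b)$ and $\mathcal G:=\{n_1+\dots+n_m\le k\}$. Given $Z_1$, this sum has mean at most $k/2$ and variance at most $kb/2$. By Chebyshev's inequality, $\mathbb P(\mathcal G^c\mid Z_1)\le2b/k$. The conditional Cauchy--Schwarz inequality then gives
\begin{equation}\label{bad}
\E\big|\E[X\mathbf 1_{\mathcal G^c}\mid Z_1]\big|^2\le\frac{2b}k\,\E|X|^2 .
\end{equation}
A permutation of $\xi_1,\dots,\xi_m$ preserves their total number of steps and their total duration. So it leaves $F:=X\mathbf 1_{\mathcal G}$ unchanged. The variables $\E[F\mid\xi_l]-\E F$, $1\le l\le m$, therefore have the same $L^2$ norm. By independence, they are the projections of $F$ onto mutually orthogonal subspaces. Since $Z_1$ is determined by $\xi_1$, Bessel's inequality yields
$$\Var\E[F\mid Z_1]\le\Var\E[F\mid\xi_1]\le\frac1m\E|F|^2\le\frac{4b}k\,\E|X|^2 .$$
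Together with \eqref{bad}, this proves \eqref{goal} with $C=12b$.
\end{proof}

\subsection{Estimates on the roots}

We now transfer Lemma \ref{smooth} to the nonlinear system. In this subsection all points have their label in $\Roots$, a property that both chains preserve. The first lemma removes the need for a smallness assumption on the data.

\begin{Lemma}\label{hole}
For every $\eta\in(0,1)$ there is an integer $M\geq1$, depending only on $\eta,A,\beta$, with the following property. If $k\ge1$, $Mk\kappa^2\le1$ and $z$ has level at least $Mk$, then $V_k(z)\le\eta$.
\end{Lemma}
\begin{proof}
Let $1\le k<m$ with $m\kappa^2\le1$, and let $z$ have level at least $m$. Write $V_l=V_l(z)$, let $\|\cdot\|$ be the $L^2$ norm under $\E_z$, and put $g_l:=Q^{m-l}u$. For $l<k$ we have $g_l=Qg_{l+1}$, so
$$g_{l+1}(Z_{l+1})-g_l(Z_l)=\big[g_{l+1}(Z_{l+1})-Pg_{l+1}(Z_l)\big]+(P-Q)g_{l+1}(Z_l).$$
By \eqref{S} with $v=u(z)$, we have $\sd[g_{l+1}](Z_l)^2\le A/(m-k)$. The terms in square brackets are orthogonal. For the other terms we use \eqref{PQ} and
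$$\Big\|\sum_{l<k}\big(\Gamma(Z_l)+\kappa^2\big)^{1/2}\Big\|^2\le k(V_k+k\kappa^2)\le2k .$$
Summing over $l<k$, we find
\begin{equation}\label{first}
\|g_k(Z_k)-g_0(z)\|^2\le(1+\sqrt2\beta)^2\frac{Ak}{m-k}\le\frac{9\beta^2Ak}{m-k}.
\end{equation}

Now let $z'$ have level at least $m-k$, and compare the laws of the first $m-k$ steps of the two chains started at $z'$. The relative entropy of $P_z$ with respect to $Q_z$ is at most the first integral in \eqref{chi}. By the chain rule and \eqref{V}, the relative entropy of the two path laws is thus at most $\beta^2(V_{m-k}(z')+m\kappa^2)$. Since $u=P^{m-k}u$ and the range of $u$ has diameter $1$, Pinsker's inequality gives
$$|u(z')-g_k(z')|^2\le\frac{\beta^2}2\big(V_{m-k}(z')+m\kappa^2\big).$$
Take $z'=Z_k$ and note that $\E_zV_{m-k}(Z_k)=V_m-V_k$. Then
\begin{equation}\label{second}
\|u(Z_k)-g_k(Z_k)\|^2\le\frac{\beta^2}2\big(V_m-V_k+m\kappa^2\big).
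\end{equation}
As $V_k$ is the variance of $u(Z_k)$, it is at most $\|u(Z_k)-g_0(z)\|^2$. So \eqref{first} and \eqref{second} imply
$$V_k\le\beta^2\Big(V_m-V_k+m\kappa^2+\frac{18Ak}{m-k}\Big).$$
Adding $\beta^2V_k$ to both sides, we obtain
$$V_k\le\rho\Big(V_m+m\kappa^2+\frac{18Ak}{m-k}\Big),\qquad\rho:=\frac{\beta^2}{1+\beta^2}<1 .$$
We iterate this inequality along $k,Jk,\dots,J^sk$, where $J\ge2$ is an integer, and use $V_{J^sk}\le1$. If $z$ has level at least $J^sk$ and $J^sk\kappa^2\le1$, the result is
$$V_k\le\rho^s+\beta^2J^sk\kappa^2+\frac{18A\beta^2}{J-1}.$$
Choose $s$ and $J$ so that the first and the last term are at most $\eta/3$. Then any integer $M\ge3\beta^2J^s/\eta$ has the required property.
\end{proof}

\begin{Lemma}\label{gradient}
For $n\ge1$, let $G_n$ be the supremum of $\Gamma$ over the points with label in $\Roots$ and level at least $n$. Then $G_n\le C(n^{-1}+\kappa^2)$.
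\end{Lemma}
\begin{proof}
Put $\eps_0:=1/(256A\beta^2)$ and $\eta:=(\eps_0/(32A))^2$. Take $M$ from Lemma \ref{hole}, enlarged so that $M\ge1/\eps_0$. We claim that, for $n,k\ge1$,
\begin{equation}\label{claim}
Mk\kappa^2\le1\quad\text{and}\quad G_n\le\frac{\eps_0}k\qquad\Longrightarrow\qquad G_{n+Mk}\le\frac{\eps_0}{4k}.
\end{equation}
Let $z$ have level at least $n+Mk$. During their first $k$ steps, both chains stay at level at least $n$, where $\Gamma+\kappa^2\le2\eps_0/k$. By \eqref{PQ}, the function $R:=u-Qu=(P-Q)u$ satisfies $|R|\le2\beta\eps_0/k$ there. We use the identity
$$u=Q^{k-1}u+\sum_{l=1}^{k-1}Q^{l-1}R$$
and apply \eqref{S} to each term. Since $\sum_{l<k}l^{-1/2}\le2\sqrt k$, this gives
\begin{equation}\label{duhamel}
\Gamma(z)^{1/2}\le\Big(\frac Ak\,Q^k\big(|u-u(z)|^2\big)(z)\Big)^{1/2}+4\beta\eps_0\sqrt{\frac Ak}.
\end{equation}
Let $W$ be the density of the law of the first $k$ frozen steps with respect to that of the first $k$ true steps. By \eqref{chi} and successive conditioning, $\E_zW^2\le(1+2\beta^2\eps_0/k)^k\le4$. Using $|u-u(z)|\le1$ and Lemma \ref{hole}, we get
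$$Q^k\big(|u-u(z)|^2\big)(z)=\E_z\big[W|u(Z_k)-u(z)|^2\big]\le2V_k(z)^{1/2}\le2\sqrt\eta .$$
By the choice of $\eps_0$ and $\eta$, each of the two terms in \eqref{duhamel} is at most $\frac14\sqrt{\eps_0/k}$. This proves \eqref{claim}.

If $M\kappa^2\le1$, Lemma \ref{hole} with $k=1$ gives $G_M\le\eta\le\eps_0$. The sequence $G_n$ is nonincreasing, so \eqref{claim} and induction yield
$$G_{M4^s}\le\eps_04^{-s}\qquad\text{for every integer }s\ge0\text{ with }M4^s\kappa^2\le1 .$$
Given $n$, let $n':=\min\{n,\kappa^{-2}\}$. If $n'<M$, then $G_n\le1\le M/n'$. Otherwise, the largest $s$ with $M4^s\le n'$ gives $G_n\le4^{-s}\le4M/n'$.
\end{proof}

From now on we write
$$\delta(t):=(1+t/\theta)^{-1/2}+\kappa .$$
The following is the key estimate. It compares each root with the delayed opinions that it receives, and it needs no assumption on the delays.

\begin{Proposition}\label{key}
There is a constant $C_0$ such that, for every $i\in\Roots$, every link $(i,j)$ and all $t>0$,
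$$|\Delta_{ij}(t)|\le C_0D_0\,\delta(t),\qquad|x_i'(t)|\le C_0D_0\,\delta(t).$$
\end{Proposition}
\begin{proof}
By \eqref{model}, it suffices to prove the first bound. Since $|\Delta_{ij}|\le D_0$, we may assume $t\ge2\theta$. The points $z=(i,t)$ and $z'=(j,t-\tau_{ij})$ have labels in $\Roots$ and level at least $n:=\lfloor t/\theta\rfloor-1\ge1$. Let $\varpi$ be the law of $(j,t-h-\tau_{ij})$ when $h$ has density $\Lambda e^{-\Lambda h}/(1-e^{-\Lambda})$ on $(0,1)$. Since $p_{ij},p_{jj}\ge p_*$, both $P_z$ and $P_{z'}$ dominate $p\varpi$. Hence
$$|u(z)-u(z')|\le\int|u-u(z)|\,d\varpi+\int|u-u(z')|\,d\varpi\le2\sqrt{G_n/p},$$
and Lemma \ref{gradient} concludes the proof.
\end{proof}

\section{Consensus under Resonant Delays assumption}\label{Main}

In this section the network is rooted. We fix a root $r$ and put $\varphi:=x_r$. The case $D_0=0$ is trivial by Lemma \ref{hull}. The next lemma carries information from the roots to the other agents.

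\begin{Lemma}\label{follow}
Let $T\ge\theta$ and $\omega\ge0$. Suppose that, for all $s\ge T$,
\begin{equation}\label{hyp}
|x_i(s)-\varphi(s)|\le\omega\quad(i\in\Roots),\qquad|\varphi(s)-\varphi(s-h-\tau_{ij})|\le\omega,
\end{equation}
where the second bound holds for $h\in[0,1]$ whenever $(i,j)$ is a link or $i=j$. Then
$$|x_i(s)-\varphi(s)|\le C\big(\omega+D_0/n\big)$$
for all agents $i$, all $n\ge1$ and all $s\ge T+n\theta$.
\end{Lemma}
\begin{proof}
Start the chain at $z=(i,s)$. Let $\nu$ be the minimum of $n$ and the first $l$ with $I_l\in\Roots$. The probability that $\nu>l$ is at most $(1-p^N)^{\lfloor l/N\rfloor}$. So $\E_z\nu\le C$, and the event $I_\nu\notin\Roots$, which forces $\nu=n$, has probability at most $C/n$. By optional stopping,
$$x_i(s)-\varphi(s)=\E_z\big[x(Z_\nu)-\varphi(t_\nu)\big]+\E_z\big[\varphi(t_\nu)-\varphi(s)\big].$$
All the times $t_l$, $l\le n$, are at least $T$. Thus the first term is bounded by $\omega+CD_0/n$, and the second by $\omega\,\E_z\nu$.
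\end{proof}

\begin{Lemma}\label{two}
Assume \eqref{along}. There is a constant $C_1$ such that
\begin{equation}\label{Dbound}
D(t)\le C_1\theta D_0\,\delta(t),\qquad t\ge0 .
\end{equation}
If {\bf (RD)} holds, there is a constant $C_2$, depending also on $m_0$, such that
\begin{equation}\label{dbound}
d(t)\le C_2D_0\,\delta(t),\qquad t\ge0 .
\end{equation}
\end{Lemma}
\begin{proof}
Put $m_1:=N$ for \eqref{Dbound}, and $m_1:=m_0+N^2+N+1$ for \eqref{dbound}. For $t\le4(m_1+1)\theta$, both bounds follow from $D(t)\le D_0$. For larger $t$, set
$$\omega_0:=C_0D_0\,\delta(t/2),\qquad T:=t/2+m_1\theta,\qquad n:=\lfloor t/(4\theta)\rfloor .$$
Then $T+n\theta\le t-\theta$ and $\omega_0+D_0/n\le CD_0\delta(t)$. By Proposition \ref{key}, $\varphi$ is $\omega_0$-Lipschitz on $[t/2,\infty)$. Moreover, if a path in $\Roots$ from $i$ to $j$ has $l$ links and delay $\ell$, then
\begin{equation}\label{path}
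|x_i(s)-x_j(s-\ell)|\le l\omega_0,\qquad s\ge t/2+l\theta .
\end{equation}
Every root has a path to $r$ with fewer than $N$ links. So \eqref{hyp} holds with $\omega=N\theta\omega_0$. By Lemma \ref{follow} and the Lipschitz bound, all the opinions on $[t-\tau,t]$ are within $C(\theta\omega_0+D_0/n)$ of $\varphi(t)$. This proves \eqref{Dbound}.

For \eqref{dbound}, it suffices to verify \eqref{hyp} with $\omega=C\omega_0$. If $\Roots=\{r\}$, then $\varphi$ is constant on $[0,\infty)$ and we can take $\omega=0$. Otherwise, let $(i,j)$ be any link. By \textbf{(RD)} and Remark \ref{tour}, $\tau_{ij}=\ell_1-\ell_2$, where $\ell_1,\ell_2$ are the delays of two closed paths at $r$ with at most $m_0+N^2$ links. Since $s-\ell_1=s-\tau_{ij}-\ell_2$, two applications of \eqref{path} give
\begin{equation}\label{period}
|\varphi(s)-\varphi(s-\tau_{ij})|\le2(m_0+N^2)\omega_0,\qquad s\ge t/2+(m_0+N^2+1)\theta .
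\end{equation}
Together with the Lipschitz bound, this proves the second part of \eqref{hyp}. For the first part, let $i\in\Roots$ and $s\ge T$. By \eqref{path}, $x_i(s)$ is within $N\omega_0$ of $\varphi(s-\ell)$, where $\ell$ is a sum of fewer than $N$ link delays. We remove these delays one at a time by \eqref{period}.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
Assume {\bf (RD)}, and let $L,\kappa$ be as in \eqref{Lk}. There are constants $C,c>0$, depending only on $N,\psi_0,K,LM_0$ and $m_0$, such that every solution to \eqref{model} with data in $B$ satisfies
\begin{equation}\label{main1}
d(t)\le CD_0\Big(\frac1{\sqrt{1+t/\theta}}+\kappa\Big),\qquad t\ge0 .
\end{equation}
If {\bf (L)} holds, then
\begin{equation}\label{main2}
d(t)\le\frac{CD_0}{\sqrt{1+t/\theta}}\;e^{-ct/\theta^3},\qquad t\ge0,
\end{equation}
and in particular $T_\eps\le C^2(1+\tau)/\eps^2$ for every $\eps>0$.
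\end{Theorem}
\begin{proof}
Estimate \eqref{main1} is \eqref{dbound}. For any $s\ge0$, the function $x(s+\cdot)$ is a solution with data in $B$ and initial diameter $D(s)$. If $\kappa\le1/(4C_1\theta)$, then \eqref{Dbound} applied to it gives $D(s+16C_1^2\theta^3)\le D(s)/2$. Thus, with $c_1:=(\ln2)/(16C_1^2)$,
\begin{equation}\label{exp}
D(t)\le2D_0e^{-c_1t/\theta^3}\qquad\text{whenever \eqref{along} holds with }\kappa\le\frac1{4C_1\theta}.
\end{equation}
This step does not use \textbf{(RD)}. If $\kappa=0$, then \eqref{dbound} applied from time $t/2$ gives
$$d(t)\le C_2D(t/2)\big(1+t/(2\theta)\big)^{-1/2},$$
and \eqref{main2} follows from \eqref{exp}.
\end{proof}

By Lemma \ref{graph}, we have the following consequence.

\begin{Corollary}
Assume {\bf (CI)} and {\bf (L)}, and let the network be strongly connected. Then \eqref{main2} holds with constants depending only on $N,\psi_0,K$ and $LM_0$.
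\end{Corollary}

The same estimates also improve the exponential rate in \eqref{old}, for large $\tau$, without any additional hypothesis.

\begin{Corollary}\label{rooted}
Let the network be rooted, as it is under {\bf (CI)}. There are $c=c(N,\psi_0,K)>0$ and $t_*\ge0$ such that every solution with data in $B$ satisfies
$$d(t)\le2D_0\,e^{-c(t-t_*)/\theta^3},\qquad t\ge0 .$$
The time $t_*$ depends on $N$, $\tau$, $M_0$ and the $\psi_{ij}$. Under {\bf (L)} one can take $t_*=0$, with $c$ depending also on $LM_0$.
\end{Corollary}
\begin{proof}
The last assertion is \eqref{exp}. In the general case we first need a rough contraction, which we obtain as in \cite[Proposition 3.6]{CCP2}. Fix a unit vector $v$, and let $m_v$ and $M_v$ be the minimum and the maximum of the $\langle x_i,v\rangle$ on $[-\tau,0]$. Replacing $v$ by $-v$ if necessary, we may assume $\langle x_r(0),v\rangle-m_v\ge(M_v-m_v)/2$.

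The functions $Y_i(t):=e^{Kt}(\langle x_i(t),v\rangle-m_v)$ are nonnegative, and they are nondecreasing for $t\geq0$. For each link, $Y_i'(t)\ge\frac{\psi_0}{N-1}Y_j(t-\tau_{ij})$. Integration over $[l\theta+\tau,(l+1)\theta]$ gives $Y_i((l+1)\theta)\ge\frac{\psi_0}{N-1}Y_j(l\theta)$. Following a shortest path to $r$, we find a constant $c'>0$ with $Y_i(t)\ge c'(M_v-m_v)$ for all $i$ and $t\ge(N-1)\theta$. Since $v$ is arbitrary,
$$D(N\theta)\le(1-c'e^{-KN\theta})D_0 .$$
By iteration, $D(t)\to0$ uniformly over the data in $B$.

Let $C_1$ be the constant of Lemma \ref{two} for $L=0$. By uniform continuity of the $\psi_{ij}$ on $B\times B$, there is $t_*$ such that
$$\big|a_{ij}(t)-\psi_{ij}(x_r(t_*),x_r(t_*))\big|\le\frac1{4C_1\theta},\qquad t\ge t_* .$$
For $t\geq t_*$, apply \eqref{exp} to $x(t_*+\cdot)$, with $L=0$. For $t\le t_*$ the bound follows from $d(t)\le D_0$.
\end{proof}

\section{A HK-model with non-resonant delays}\label{Nonres}

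We now fix the network, the influence functions and $B$, and we dilate the delays:
$$\tau_{ij}=\lambda\sigma_{ij},\qquad\lambda\to\infty,$$
with fixed $\sigma_{ij}\in[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$, $i\neq j$. Neither \textbf{(RD)} nor $m_0$ depends on $\lambda$.

\begin{Theorem}\label{iff}
\begin{itemize}
\item[(a)] If {\bf (RD)} and {\bf (L)} hold, then $\limsup_{\lambda\to\infty}T_\eps/\lambda<\infty$ for every $\eps>0$, and $\liminf_{\lambda\to\infty}T_\eps/\lambda\ge\sigma_{\min}$ for $\eps\le p_*$.
\item[(b)] If {\bf (RD)} fails, then $T_\eps/\lambda\to\infty$ for every $\eps<p^N/2$, whether or not {\bf (L)} holds.
\end{itemize}
Thus, under {\bf (L)}, we have $T_\eps=O(\lambda)$ for every $\eps>0$ if and only if {\bf (RD)} holds.
\end{Theorem}
\begin{proof}
Fix $e\in\R^d$ with $|e|=M_0$. All the data below lie on the segment $[0,e]$, and so do the solutions.

(a) The upper bound is Theorem \ref{main}. For the lower bound, choose a link $(i,j)$. Take $x_j(t)=\min\{1,-t\}e$ on $[-\tau,0]$, and zero data for the other agents. On $[0,\lambda\sigma_{\min}-1]$ agent $j$ receives only the opinion $0$, so $x_j=0$. On the same interval, $x_i=ye$ with $y'\ge-Ky+\psi_0/(N-1)$. Hence $d(\lambda\sigma_{\min}-1)\ge(2p_*-o(1))D_0$.

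(b) If the network is not rooted, take the two sets of Lemma \ref{graph}. Give the constant data $e$ to one of them and $0$ to all other agents. Then $d(t)=D_0$ for all $t$, and $T_\eps=\infty$.

So assume that the network is rooted. As \textbf{(RD)} fails, $\Roots$ has at least two elements, and every agent listens to someone. We measure the delays of paths with the $\sigma_{ij}$. Let $H$ be the group of Remark \ref{tour}, and fix a root $r$. Some link $(i,j)$ has $\sigma_{ij}\notin H$. Consider a shortest path from $j$ to $r$, and the same path preceded by $(i,j)$. One of the two has delay outside $H$. Call it $\pi$, and let $i_*$ be its starting agent; $\pi$ has at most $N$ links. Note also that, for each $j\in\Roots$, the delays of all paths from $r$ to $j$ lie in a single coset $\phi_j+H$, since they can all be closed by the same path from $j$ to $r$.

Fix $s>N\sigma_{\max}$ that is not a finite sum of numbers $\sigma_{ij}$. Start the backward chain at time $\lambda s$, and stop it at the first index $\nu$ with $t_\nu<1$. Let $\Sigma_l$ be the sum of the $\sigma_{ij}$ over the links used in the first $l$ steps. Then
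\begin{equation}\label{times}
\lambda(s-\Sigma_l)-l\le t_l\le\lambda(s-\Sigma_l),\qquad l\le\nu .
\end{equation}
Each step uses a link with conditional probability at least $p$, and the chain has stopped once $s/\sigma_{\min}$ links have been used. So there is an integer $m\geq N$, independent of $\lambda$, of the data and of the starting label, such that $\nu>m$ has probability at most $p^N/4$.

Let $F$ be the finite set of numbers $s-\Sigma$, where $\Sigma$ is a sum of at most $m$ of the $\sigma_{ij}$, with repetitions. Then $0\notin F$. For $j\in\Roots$, choose a continuous $f_j:\R\to[0,1]$ equal to $1$ near the points of $F\cap(s-\phi_j+H)$, and to $0$ near the other points of $F$. For $j\notin\Roots$ let $f_j=0$. We take the data $x_j(t)=f_j(t/\lambda)e$.

For large $\lambda$, \eqref{times} shows that on $\{\nu\le m\}$ we have $t_\nu\in[-\tau,0)$ and
$$x(Z_\nu)=f_{I_\nu}(s-\Sigma_\nu)\,e .$$
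If the chain starts at label $r$, then $\Sigma_\nu\in\phi_{I_\nu}+H$, and this value is $e$. If it starts at label $i_*$, then with probability at least $p^N$ its first steps follow $\pi$. It is not stopped meanwhile, because $s>N\sigma_{\max}$. In that event $\Sigma_\nu\notin\phi_{I_\nu}+H$, and the value is $0$. Optional stopping at $\min\{\nu,m\}$ gives
$$\frac{|x_r(\lambda s)|}{M_0}\ge1-\frac{p^N}4,\qquad\frac{|x_{i_*}(\lambda s)|}{M_0}\le1-\frac{3p^N}4 .$$
Hence $d(\lambda s)\ge p^NM_0/2>\eps D_0$, and $T_\eps\ge\lambda s$ for all large $\lambda$. Since $s$ can be arbitrarily large, the proof is complete.
\end{proof}

\begin{Remark}
Theorem \ref{iff} classifies the models with leaders of \cite{COP}, whose normalizing factors can be absorbed into the $\psi_{ij}$. There the leaders are the roots, and leader $j$ reaches everybody with delay $\tilde\tau_j$.
\begin{itemize}
\item With one leader of constant opinion, {\bf (RD)} always holds.
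\item With two leaders it never holds, since the delays of closed paths in $\Roots$ are multiples of $\tilde\tau_1+\tilde\tau_2$.
\item With three or more leaders, it holds exactly when the delay of each link between followers is an integer combination of the $\tilde\tau_j$.
\end{itemize}
In the last case {\bf (CI)} always holds. So {\bf (CI)} and {\bf (L)}, without strong connectivity, do not imply a linear consensus time.
\end{Remark}

\section{Examples}\label{Ex}

In this section $N=3$, the opinions are scalar, $M_0=1$, the interaction is universal, and all delays equal $\tau$. Both \textbf{(CI)} and \textbf{(RD)} hold. We first show that neither factor in \eqref{main2} can be improved.

\begin{Proposition}\label{sharp}
Let $\psi_{1j}=\psi_{2j}=1$ and $\psi_{3j}=2$. There are absolute constants $c,C,\tau_0>0$ such that, for all $\tau\ge\tau_0$ and $t\ge0$, some solution with data in $B$ and $D_0>0$ satisfies
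$$d(t)\ge\frac{cD_0}{\sqrt{1+t/\tau}}\;e^{-Ct/\tau^3}.$$
\end{Proposition}
\begin{proof}
The functions $x_1=x_2=e^{\mu s}$, $x_3=\rho e^{\mu s}$ solve the system if, with $\zeta=e^{-\mu\tau}$,
$$\rho=\frac{2\zeta}{\mu+2},\qquad\mu+1=\frac\zeta2+\frac{\zeta^2}{\mu+2}.$$
Near $(\mu,\zeta)=(0,1)$, the implicit function theorem solves the second equation as $\zeta=e^{g(\mu)}$, with $g$ holomorphic and $g(\mu)=\frac56\mu+O(\mu^2)$. Then $\rho=1+\mu/3+O(\mu^2)$. Fix $\bar\omega\in(0,1)$ such that $g$ is defined, $|g'|\le1$ and $|\rho-1|\ge|\mu|/4$ for $|\mu|\le2\bar\omega$. Let $\tau\ge\tau_0:=4\pi/\bar\omega$.

Let $\omega$ be the least multiple of $2\pi/\tau$ with $\omega\ge\frac12\bar\omega(1+t/\tau)^{-1/2}$. Then $\omega\le\bar\omega$ and $\omega^2t/\tau\le1+8\pi^2t/\tau^3$. The map $\mu\mapsto\mathrm i\omega-g(\mu)/\tau$ is a contraction of the disc $|\mu-\mathrm i\omega|\le\omega/2$ into itself. Its fixed point satisfies $e^{-\mu\tau}=e^{g(\mu)}$, so it gives a solution. Taking real parts, we find $(\tau+\frac56)\operatorname{Re}\mu=O(\omega^2)$, whence $|\operatorname{Re}\mu|\le C\omega^2/\tau$.

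Multiply this solution by a complex number of modulus one that makes $x_3(t)-x_1(t)$ real, and take the real part. Then $D_0\le C$ and
$$d(t)\ge|\rho-1|\,e^{-|\operatorname{Re}\mu|t}\ge\frac\omega8\,e^{-C\omega^2t/\tau}.$$
This is the required bound. By linearity, the data can be rescaled to lie in $B$.
\end{proof}

Finally, we show that \textbf{(L)} can be replaced neither by smoothness nor by its H\"older version.

\begin{Proposition}\label{fronts}
In each of the following classes there are positive, bounded, continuous influence functions, independent of $\tau$, such that $T_\eps/\tau\to\infty$ as $\tau\to\infty$ for some $\eps>0$:
\begin{itemize}
\item[(a)] smooth functions;
\item[(b)] for any given $\alpha\in(0,1)$, functions with $|\psi_{ij}(x,y)-w_{ij}|\le L|x-y|^\alpha$ for some constants $w_{ij}$ and $L$.
\end{itemize}
\end{Proposition}
\begin{proof}
We construct a front that reappears after each delay period, with agent $3$ ahead of the others. Put $b_1=b_2=0$, $b_3=1$ and $c_{ij}:=2+b_j-b_i\in\{1,2,3\}$. Write $F_{ij}(x,y):=\psi_{ij}(x,y)(y-x)$. Suppose that there are a smooth increasing bijection $Y:\R\to(0,1)$ and a constant $\gamma_0>0$ such that
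\begin{gather}
F_{ij}\big(Y(s),Y(s+c_{ij})\big)=Y'(s),\qquad s\in\R,\label{front}\\
x\mapsto F_{ij}(x,y)+\gamma_0x\ \text{ is nonincreasing on $[0,1]$, for each }y\in[0,1].\label{mono}
\end{gather}
By \eqref{front}, the functions $Y_i(s):=Y(s+b_i)$ satisfy $Y_i'(s)=\frac12\sum_{j\ne i}F_{ij}(Y_i(s),Y_j(s+2))$.

Let $s_n:=n(\tau+2)-\tau/2$, and take the data $x_i(t)=Y_i(t-s_0)$, so that $D_0\le1$. For $n\ge1$ and $s>-s_n$, the functions $X_i^n(s):=x_i(s_n+s)$ solve
$$\frac d{ds}X_i^n(s)=\frac12\sum_{j\ne i}F_{ij}\big(X_i^n(s),X_j^{n-1}(s+2)\big).$$
We claim that, for each fixed $n$, $X_i^n\to Y_i$ locally uniformly as $\tau\to\infty$. This is clear for $n=0$. Assume it for $n-1$, and fix $S>0$. By \eqref{mono} and the uniform continuity of $F_{ij}$ on $[0,1]^2$, the function $E:=|X_i^n-Y_i|\le1$ satisfies $E'\le-\gamma_0E+o(1)$ a.e.\ on $[-S,S]$, uniformly. So $E(s)\le e^{-\gamma_0(s+S)}+o(1)$ there, and the claim follows because $S$ is arbitrary.

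Consequently $d(s_n)\to Y(1)-Y(0)$ for every $n\geq1$. Thus $T_\eps/\tau\to\infty$ for $\eps<Y(1)-Y(0)$. It remains to arrange \eqref{front} and \eqref{mono}. We write $c=c_{ij}$.

(a) Take $Y(s)=1/(1+e^{-s})$. With $y=Y(s+c)$, we have
$$Y'=Y(1-Y),\qquad y-Y(s)=(1-e^{-c})(1-Y(s))\,y,\qquad\frac y{Y(s)}=y+e^c(1-y).$$
Hence \eqref{front} holds for
$$\psi_{ij}(x,y):=\frac1{(1-e^{-c})\big(y+e^c(1-y)\big)},\qquad y\in[0,1],$$
which we extend to a smooth, positive, bounded function of $y\in\R$. Since it does not depend on $x$, \eqref{mono} holds too.

(b) Let $q(s):=(a^2+s^2)^{-1/2}$, with $a$ large, and let $Y'$ be the multiple of $q^{1/\alpha}$ with integral one. Then $|Y''/Y'|\le q/\alpha$. So $Y'(s+h)/Y'(s)=1+O(q(s))$, uniformly in $s\in\R$, $h\in[0,3]$ and large $a$. Define
$$\rho_c(y):=\frac{Y'(s)}{Y(s+c)-Y(s)}-\frac1c\quad\text{for }y=Y(s+c),\qquad\rho_c(y):=0\quad\text{for }y\notin(0,1).$$
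Fix $a$ so large that $|\rho_c(Y(s+c))|\le Cq(s)\le1/12$ and $Y(s+c)-Y(s)\ge Y'(s)/2$. Then $\rho_c$ is continuous, and for some $L$ we have $|\rho_c(Y(s+c))|\le L(Y(s+c)-Y(s))^\alpha$. Therefore the continuous function
$$\psi_{ij}(x,y):=\frac1c+\sgn(\rho_c(y))\min\big\{|\rho_c(y)|,\,L|x-y|^\alpha\big\}$$
is positive and bounded, belongs to class (b), and satisfies \eqref{front}. Finally, $F_{ij}$ is Lipschitz in $x$, with $-\partial_xF_{ij}\ge\frac13-\frac{1+\alpha}{12}\ge\frac16$ a.e. This gives \eqref{mono}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Atay} F.~M. Atay, On the duality between consensus problems and Markov processes, with application to delay systems, \emph{Markov Process. Related Fields} 22 (2016), 537--553.

\bibitem{ChoiCP} Y.-P. Choi, C. Cicolani and C. Pignotti, Time-delayed opinion dynamics with leader-follower interactions: consensus, stability, and mean-field limits, arXiv:2508.08157.

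\bibitem{CPP} Y.-P. Choi, A. Paolucci and C. Pignotti, Consensus of the Hegselmann--Krause opinion formation model with time delay, \emph{Math. Methods Appl. Sci.} 44 (2021); arXiv:1909.02795.

\bibitem{CCP1} C. Cicolani, E. Continelli and C. Pignotti, First and second-order Cucker--Smale models with non-universal interaction, time delay and communication failures, arXiv:2407.06647.

\bibitem{CCP2} C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263.

\bibitem{COP} C. Cicolani, B. Ouahab and C. Pignotti, Opinion dynamics under common influencer assumption or leadership control, arXiv:2407.16901.

\bibitem{CP} E. Continelli and C. Pignotti, Consensus for Hegselmann--Krause type models with time variable time delays, \emph{Math. Methods Appl. Sci.} 46 (2023); arXiv:2206.12151.

\bibitem{DKS} A. Dembo, A. Kagan and L.~A. Shepp, Remarks on the maximum correlation coefficient, \emph{Bernoulli} 7 (2001), 343--350.

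\bibitem{GP} G. Giacomelli and A. Politi, Relationship between delayed and spatially extended dynamical systems, \emph{Phys. Rev. Lett.} 76 (1996), 2686--2689.

\bibitem{H} J. Haskovec, Direct proof of unconditional asymptotic consensus in the Hegselmann--Krause model with transmission-type delay, \emph{Bull. Lond. Math. Soc.} 53 (2021); arXiv:2010.14071.

\bibitem{HK} R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis and simulation, \emph{J. Artif. Soc. Soc. Simul.} 5 (2002), no.~3.

\bibitem{JM} M. Jim\'enez Mart\'in, O. D'Huys, L. Lauerbach, E. Korutcheva and W. Kinzel, Chaos synchronization by resonance of multiple delay times, arXiv:1602.05358.

\bibitem{Kanter} I. Kanter, M. Zigzag, A. Englert, F. Geissler and W. Kinzel, Synchronization of unidirectional time delay chaotic networks and the greatest common divisor, arXiv:1012.0990.

\bibitem{Moreau} L. Moreau, Stability of continuous-time distributed consensus algorithms, arXiv:math/0409010.

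\bibitem{Picard} J. Picard, Gradient estimates for some diffusion semigroups, \emph{Probab. Theory Related Fields} 122 (2002), 593--612.

\bibitem{PC} A.~V. Proskurnikov and G.~C. Calafiore, Delay robustness of consensus algorithms: continuous-time theory, \emph{IEEE Trans. Automat. Control} 68 (2023), 5301--5316.

\bibitem{TR} K.~I. Tsianos and M.~G. Rabbat, The impact of communication delays on distributed consensus algorithms, arXiv:1207.5839.

\bibitem{W} K.-O. Widman, H\"older continuity of solutions of elliptic systems, \emph{Manuscripta Math.} 5 (1971), 299--308.

\end{thebibliography}

\end{document}
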